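# Minimax limits for learning state embeddings and clusters of low-rank Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Duan, Gong and Wang (2019) learn the transition density, a state embedding and state clusters of a Markov process whose transition kernel has low rank and lies in a product of two reproducing kernel Hilbert spaces. We determine how far their $L^2$ guarantees can be improved. For every pair of bounded kernels and every rank, we prove minimax lower bounds for the density and for the embedding. We match both up to constant factors and an additive term $t_{mix}/n$. The two rates are different, and both are read from a Young diagram built from the kernel spectra. For Sobolev kernels, low rank improves the density rate by at most a logarithm. The embedding can be learned polynomially faster than the density, and low rank gains a further power of $n$ exactly when the ratio of the two smoothness orders lies strictly between 1 and 3. For Sobolev kernels on an interval and bounded rank, the embedding rate is also the smallest squared separation at which clusters can be recovered.

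## 1 Introduction

A long time series is often summarized by a map that sends each state to a few coordinates, so that states with similar futures land close together. For a Markov process with transition density $p(y|x)$, the natural map reproduces the diffusion distance $\|p(\cdot|x)-p(\cdot|z)\|_{L^2}$.

Sun, Duan, Gong and Wang [SDGW19] analyze this task under two assumptions: $p$ has low rank $r$, and $p$ belongs to a product $\mathcal H\otimes\tilde{\mathcal H}$ of kernel spaces. With $N$ features and $n$ transitions, they estimate $p$ with squared error of order

$$\frac{r\,t_{mix}\,\bar\lambda}{n\,\rho_N\tilde\rho_N},\tag{1}$$

up to logarithms and lower-order terms. Here $\rho_N,\tilde\rho_N$ are the smallest kernel eigenvalues and $\bar\lambda$ is a variance parameter. Their bound on the embedding error, which drives their clustering theorem, is (1) times a squared condition number.

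The bound (1) diverges as features are added. It also leaves open whether low rank is useful once $p\in\mathcal H\otimes\tilde{\mathcal H}$ is assumed, and whether one must learn $p$ in order to learn the embedding. We answer both questions through the following results.

1. *The minimax rate for $p$.* Theorem 1 gives the rate for arbitrary kernels, of finite or infinite dimension. It is determined by the first $r$ rows and columns of a Young diagram.
2. *The minimax rate for the state embedding.* Theorem 2, the main result, shows that a row of length $\ell_i$ now costs only $\sqrt{i\ell_i}$. The lower bound is attained by a convex program, with no logarithm and no condition number.
3. *The critical separation for clustering.* Theorem 3 shows that the embedding rate is a sufficient separation, and for Sobolev kernels and bounded rank a necessary one.
4. *The value of low rank.* Corollary 4 evaluates the rates for polynomial spectra. For example, let $\mathcal H$ and $\tilde{\mathcal H}$ be the Sobolev spaces of orders 2 and 1 on an interval. The density has squared error $n^{-2/3}$ at every rank. The embedding has squared error $n^{-3/4}$ without a rank constraint and $n^{-4/5}$ at bounded rank.

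**Related Work.** For finite state spaces, near-optimal rates for low-rank transition matrices are given in [ZW20, ZLWZ22], and entrywise bounds in [SJP23]. The closest continuous-state result is due to Löffler and Picard [LP18]. Under isotropic Sobolev smoothness, they prove that rapid singular value decay halves the dimension in the minimax rate. Theorem 1 shows that this gain disappears under product smoothness. Smooth symmetric low-rank kernels are studied in [KR13, KLT15], also without product structure. Kostic et al. [KLNP23] obtain optimal operator-norm rates for finite-rank Koopman operators.

For product Sobolev spaces without a rank constraint, the regression analogue of Theorem 1 is due to Lin [Lin00]. Deterministic low-rank approximation in these spaces is treated in [GHS23]. We know of no earlier minimax result with the exact rank dependence under product smoothness, and of none for the embedding loss in infinite dimension.

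Several of our ingredients are borrowed. Cai and Zhang [CZ18] showed that the left singular space of a wide matrix is easier to estimate than the right one; see also [CLC+21]. Our lower bound uses Ingster's mixture method [IS03]. Multiplying two independent estimates to remove bias is classical for quadratic functionals [BR88], and the convex relaxation of projections comes from [VCLR13].

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. For a random number or matrix $W$, let $\|W\|_{(q)}=(\mathbb E\|W\|^q)^{1/q}$. Let $[k]=\{1,\dots,k\}$ and $\mathrm{sym}(W)=(W+W^T)/2$, and let $W_+$ be the positive part of a symmetric matrix. The mixing time $t_{mix}$ is the first time at which the worst-case total variation distance to stationarity is at most $1/4$. After $t$ steps this distance is at most $2^{-\lfloor t/t_{mix}\rfloor}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on the number $\beta$ introduced below.

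## 2 A Hook Formula for Estimating $p$

Let $\Omega$ be a compact metric space with a reference probability measure $dy$ of full support. Fix an invariant density $\pi$ and continuous kernels $K,\tilde K$ for $\mathcal H,\tilde{\mathcal H}$, with

$$\beta^{-1}\le\pi\le\beta,\qquad K(x,x)\le\beta,\qquad\tilde K(y,y)\le\beta.$$

Consider the subspaces $\{u\in\mathcal H:\int\pi u=0\}$ and $\{v\in\tilde{\mathcal H}:\int v=0\}$, assumed nonzero. By the spectral theorem they have orthonormal bases $(\sqrt{\rho_i}\,e_i)$ and $(\sqrt{\tilde\rho_j}\,f_j)$, where $(e_i)$ is orthonormal in $L^2(\pi)$, $(f_j)$ is orthonormal in $L^2$, and both spectra are nonincreasing. Bessel's inequality gives

$$\sum_i\rho_ie_i(x)^2\le\beta,\qquad\sum_j\tilde\rho_jf_j(y)^2\le\beta.\tag{2}$$

As in [SDGW19], the orthogonalized features and their norms are known to the learner. We also reveal $\pi$, which only strengthens the lower bounds.

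A transition density in $\mathcal H\otimes\tilde{\mathcal H}$ with invariant density $\pi$ has the form

$$p_A(y|x)=\pi(y)+\sum_{i,j}A_{ij}e_i(x)f_j(y).$$

**Assumption 1.** $\operatorname{rank}A\le r$, where $1\le r\le\infty$. Equivalently, $p_A$ has rank at most $r+1$.

**Assumption 2.** $\|A\|_{\mathcal H}^2:=\sum_{i,j}A_{ij}^2/(\rho_i\tilde\rho_j)\le1$.

These are the assumptions of [SDGW19] with a radius specified. Other radii are obtained by rescaling $K$. Let $\mathcal P_r(\tau)$ be the set of transition densities that satisfy both and have $t_{mix}\le\tau$, where $\tau\ge1$. We observe a stationary trajectory $X_0,\dots,X_n$ with $n\ge6$.

For $\lambda>0$, define the Young diagram

$$\Lambda(\lambda)=\{(i,j):\rho_i\tilde\rho_j\ge\lambda\}.$$

Let $\ell_i$ be the length of its $i$th row, $c_j$ the height of its $j$th column, and $d$ the number of its diagonal cells. Put $s=\min(r,d)$ and

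$$h_r(\lambda)=\sum_{j\le s}c_j+\sum_{i\le s}\ell_i.$$

Up to a factor of two, $h_r$ counts the hook formed by the first $r$ rows and columns. Any such count $h$ defines a rate

$$\delta_n(h)=\sup_{\lambda>0}\min\{\lambda,\ h(\lambda)/n\}.$$

Our estimators cover $\Lambda=\Lambda(\lambda)$ by rectangles. Cut its nonempty columns into consecutive blocks $J_1,J_2,\dots$ as follows. A block that starts at column $j_m$ ends just before the first column $j$ with both $c_j\le c_{j_m}/2$ and $\tilde\rho_j\le\tilde\rho_{j_m}/2$, or when the nonempty columns run out. Put

$$N_m=c_{j_m},\qquad L_m=|J_m|,\qquad r_m=\min(r,N_m,L_m).$$

The rectangles $[N_m]\times J_m$ cover $\Lambda$. We write $W_m$ for the restriction of a matrix $W$ to the $m$th rectangle. With $n_0=\lfloor n/6\rfloor$, let

$$Y=\frac1{n_0}\sum_{t=1}^{n_0}\xi(X_{2t-1},X_{2t}),\qquad\xi(x,y)_{ij}=e_i(x)f_j(y)\mathbf 1\{(i,j)\in\Lambda\}.\tag{3}$$

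> **Algorithm 1: Blockwise reshaping.**
> **Input:** the trajectory, $r$, $\lambda$.
> 1. Compute $Y$ by (3).
> 2. Let $\hat A_m$ be a best rank-$r_m$ approximation of $Y_m$. Set $\hat A=0$ outside the rectangles.
>
> **Output:** $\hat p=p_{\hat A}$.

**Theorem 1 (Minimax rate for the transition density).** *Every estimator satisfies*

$$\sup_{p\in\mathcal P_r(1)}\mathbb E\|\hat p-p\|^2_{L^2(\pi)\times L^2}\gtrsim\delta_n(h_r).$$

*Algorithm 1 with $\lambda=4\delta_n(h_r)$ satisfies*

$$\sup_{p\in\mathcal P_r(\tau)}\mathbb E\|\hat p-p\|^2_{L^2(\pi)\times L^2}\lesssim\delta_n(h_r)+\tau/n.$$

The theorem differs from (1) in two ways.

1. **Small eigenvalues are harmless.** By (2), $|\Lambda(\lambda)|\le\beta^2/\lambda$, so $\delta_n(h_r)\lesssim n^{-1/2}$ for all kernels. With $N$ features on each side, $\delta_n(h_r)\le2rN/n$.
2. **The mixing time enters additively.** The bounds match whenever $\tau\le n\delta_n(h_r)$. This threshold tends to infinity if either space has infinite dimension.

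## 3 A Square-Root Formula for Embedding States

The map $\Psi(x)=A^Te(x)$, with $e=(e_i)$, satisfies $\|\Psi(x)-\Psi(z)\|=\|p(\cdot|x)-p(\cdot|z)\|_{L^2}$. Its range spans at most $r$ dimensions, so we regard it as a map into $\mathbb R^r$, with $\mathbb R^\infty=\ell^2$. Up to a rigid motion it is the embedding of [SDGW19]. We use the Procrustes loss

$$\mathcal L(\hat\Psi,\Psi)=\inf_T\int\pi(x)\|T\hat\Psi(x)-\Psi(x)\|^2dx,$$

where $T$ ranges over rigid motions. This is the quantity that controls clustering in [SDGW19]. The mean squared distortion of diffusion distances is at most $4\mathcal L$.

The count that governs this loss is

$$g_r(\lambda)=\sum_{j\le s}c_j+\max_{S\subset[d],\ |S|\le r}\ \sum_{i\in S}\sqrt{i\,\ell_i}.$$

Since $\ell_i\ge i$ for $i\le d$, we have $g_r\le h_r$.

The embedding depends only on $AA^T$, which we estimate directly. Let $Y'$ be the statistic (3) computed from the segment $X_{4n_0},\dots,X_{6n_0}$. For a sufficiently large $C_0=C_0(\beta)$, put

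$$\gamma_m=\frac{C_0\sqrt{N_m(N_m+L_m)}}n,\qquad D_m=\operatorname{diag}\big((i/N_m)^{1/8}\big)_{i\le N_m},$$

$$\mathcal F_m=\{F\in\mathbb R^{N_m\times N_m}:0\preceq F\preceq I,\ \operatorname{tr}F\le r_m\}.$$

> **Algorithm 2: Debiased state embedding.**
> **Input:** the trajectory, $r$, $\lambda$.
> 1. For each block, form $\hat G_m=\mathrm{sym}(Y_mY_m'^T)$.
> 2. Let $\hat F_m$ maximize $\operatorname{tr}(F\hat G_m)-2\gamma_m\|D_mF\|_*$ over $\mathcal F_m$.
> 3. Put $\hat B_m=\big((\hat F_m\hat G_m\hat F_m)_+\big)^{1/2}$. Pad these matrices with zero rows and concatenate them into $\hat B=[\hat B_1\ \hat B_2\ \cdots]$.
> 4. Let $\hat U\hat\Sigma\hat V^T$ be the rank-$r$ truncated SVD of $\hat B$. Replace $\hat\Sigma$ by $0$ if $\|\hat\Sigma\|_F>2\beta$.
>
> **Output:** $\hat\Psi(x)=\hat\Sigma\hat U^Te(x)$.

**Theorem 2 (Minimax rate for the state embedding).** *Every estimator satisfies*

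$$\sup_{p\in\mathcal P_r(1)}\mathbb E\,\mathcal L(\hat\Psi,\Psi)\gtrsim\delta_n(g_r).$$

*Algorithm 2 with $\lambda=4\delta_n(g_r)$ satisfies*

$$\sup_{p\in\mathcal P_r(\tau)}\mathbb E\,\mathcal L(\hat\Psi,\Psi)\lesssim\delta_n(g_r)+\tau/n.$$

Three comments explain the formula.

1. **The source of the square root.** A rank-one component in an $i\times\ell_i$ rectangle with a random right factor remains hidden until its squared norm is of order $\sqrt{i\ell_i}/n$. The lower bound hides $r$ components in the most expensive rectangles.
2. **The role of the weights.** With $D_m=I$, the bound would charge for $r_m$ directions in every block. The weights make the total charge, over all blocks, that of $O(r)$ directions (Lemma 7).
3. **When the embedding is easier than $p$.** If the two spectra coincide, then $h_r\le2g_r$ and the two problems are equally hard. A gain requires $\tilde{\mathcal H}$ to be richer than $\mathcal H$.

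## 4 The Separation Needed for Clustering States

Fix the number of clusters, and let $(\Omega_k^*)$ be an optimal $\pi$-weighted k-means partition for $\Psi$, with centers $q_k$. Following [SDGW19], let $\Delta_2^2$ be the optimal value, and define the separation and the misclassification rate by

$$\Delta_1^2=\min_{k\ne l}\pi(\Omega_k^*)\|q_k-q_l\|^2,\qquad M=\min_\sigma\sum_k\frac{\pi(\Omega_k^*\setminus\hat\Omega_{\sigma(k)})}{\pi(\Omega_k^*)}.$$

The minimum in $M$ is over relabelings of the estimated partition $(\hat\Omega_k)$.

**Theorem 3 (Critical separation).**

*(i) Let $p\in\mathcal P_r(\tau)$ and $0<\eta<1$. With probability at least $1-\eta$, exact k-means on the output of Algorithm 2 gives*

$$M\le\frac{16}{\Delta_1^2}\Big(\Delta_2+C\sqrt{(\delta_n(g_r)+\tau/n)/\eta}\Big)^2,$$

*provided that the right side is less than 1.*

*(ii) Let $\Omega=[0,1]$ with Lebesgue measure and $\pi\equiv1$. Let $\mathcal H$ be a Sobolev space of positive integer order, and let $\tilde K$ be arbitrary. For each $0<\epsilon<1/4$ there is $c=c(\epsilon,\beta,\mathcal H)>0$ with the following property. For every $n$ and every two-cluster procedure, some $p\in\mathcal P_1(1)$ has*

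$$\Delta_2\le\epsilon\Delta_1,\qquad\Delta_1^2\ge c\,\delta_n(g_1),\qquad\mathbb EM\ge1/16.$$

Since $g_r\le rg_1$, the two parts locate the critical value of $\Delta_1^2$ at $\delta_n(g_1)$ when $r$ and $\tau$ are bounded. Clusters can therefore be recovered at separations far below the error of every estimator of $p$.

## 5 Examples

A Sobolev space of order $k$ on a $D$-dimensional cube has eigenvalues of order $i^{-2k/D}$. The next result covers all such pairs.

**Corollary 4 (Polynomial spectra).** *Let $\rho_i\asymp i^{-a}$ and $\tilde\rho_j\asymp j^{-b}$ with $a,b>1$. Let $\tau$ be bounded and put $\bar r=\min(r,n^{1/(a+b+2)})$. Up to constants independent of $n$ and $r$, the minimax squared errors are as follows.*

| Range | Transition density | State embedding |
|---|---|---|
| $a<b$ | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ |
| $a=b$ | $(\log(1+\bar r)/n)^{a/(a+1)}$ | $(\log(1+\bar r)/n)^{a/(a+1)}$ |
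| $b<a<3b$ | $n^{-b/(b+1)}$ | $(\bar r^{\,a-b}/n^a)^{1/(a+1)}+(\bar r^{\,3b-a}/n^{2b})^{1/(2b+1)}$ |
| $a=3b$ | $n^{-b/(b+1)}$ | $(\log(1+\bar r)/n)^{2b/(2b+1)}$ |
| $a>3b$ | $n^{-b/(b+1)}$ | $n^{-2b/(2b+1)}$ |

Low rank never changes the exponent for the density. For the embedding it changes the exponent exactly in the middle row, where the rate without a rank constraint is $n^{-(a+b)/(a+b+2)}$.

To apply (1) to these kernels one must truncate them, which costs a worst-case squared bias of order $\rho_N+\tilde\rho_N$. The resulting guarantee is never better than order $n^{-1/3}$. Every entry of the table is $o(n^{-1/2})$.

**Summary and Future Work.** The two kernel spectra and the rank determine the minimax rates for both the density and the embedding. Our upper bounds use a known invariant density that is bounded above and below. We have not determined the optimal rate for the maximum distortion over all pairs of states, nor the exact risk when $\tau/n$ is the dominant term.

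# Appendices

## A Proofs for Section 2

By (2) and Cauchy–Schwarz, $|p_A(y|x)-\pi(y)|\le\beta\|A\|_{\mathcal H}$. Assumption 2 therefore gives $p_A\le2\beta$ and $\|A\|_F\le\beta$. It also shows that the entries of $A$ outside $\Lambda(\lambda)$ have squared sum at most $\lambda$.

The definition of $\delta_n$ gives $h(2\delta_n(h))\le n\delta_n(h)$. Hence the chosen levels satisfy

$$h_r(\lambda/2)\le n\lambda\ \text{ in Algorithm 1},\qquad g_r(\lambda/2)\le n\lambda\ \text{ in Algorithm 2}.\tag{4}$$

If $\Lambda$ is empty, both algorithms estimate $A$ by zero and have loss at most $\lambda$. In the upper bounds we may thus assume that $\Lambda$ is nonempty. Then (4) gives $1\le N_m\le n\lambda$.

### A.1 Technical Lemmas

**Lemma 1 (Counting).**

*(a) $\sum_mr_mN_m\le10\,g_r(\lambda/2)$.*

*(b) $\sum_mr_mL_m\le2\,h_r(\lambda/2)$.*

*(c) If $0\le y_m\le r_m$ and $\sum_my_m\lesssim r$, then $\sum_my_m\sqrt{N_m(N_m+L_m)}\lesssim g_r(\lambda/2)$.*

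*Proof.* Primes refer to $\Lambda(\lambda/2)$. For $j\in J_m$, either $c_j>N_m/2$ or $\tilde\rho_j>\tilde\rho_{j_m}/2$. In both cases

$$c_j'>N_m/2.\tag{5}$$

Also $N_{m+1}\le N_m/2$.

(a) By (5), the blocks contained in $[s']$ contribute at most $2\sum_{j\le s'}c'_j$. Every other block has $N_m<2c'_{s'+1}$, so these heights sum to at most $4c'_{s'+1}$. These blocks also have $r_m\le2s'$, because either $s'=r$, or $s'=d'$ and $c'_{d'+1}\le d'$. They contribute at most $8s'c'_{s'+1}\le8\sum_{j\le s'}c'_j$.

(b) By (5), the sum is at most $2\sum_j\min(r,c'_j)$, which is twice the number of cells in the first $r$ rows. Each such cell has $\min(i,j)\le s'$.

(c) Part (a) handles the blocks with $L_m\le N_m$. For each other block, let $I_m=\{i:N_m/4<i\le\lceil N_m/2\rceil\}$, so that $|I_m|\ge N_m/4$. For $i\in I_m$, (5) gives $\ell'_i\ge L_m\ge i$. Thus $i\le d'$ and $\sqrt{N_mL_m}\le2\sqrt{i\ell'_i}$.

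An index $i\in I_m$ satisfies $i\le N_m<4i$, so it belongs to at most two of these sets. The weights $z_i=\sum_{m:\,i\in I_m}y_m/|I_m|$ therefore satisfy $z_i\le8$ and $\sum z_i\lesssim r$. Hence $\sum_iz_i\sqrt{i\ell'_i}$ is at most a constant times the sum of the $\min(r,d')$ largest values of $\sqrt{i\ell'_i}$ with $i\le d'$. ∎

**Lemma 2 (Noise).** *For $p_A\in\mathcal P_r(\tau)$, one can write $Y=A+R+Z$ with the following properties.*

*(a) $\mathbb E\|R\|_F^2\lesssim\lambda+\tau/n$.*

*(b) If $2\le q\le2n\lambda$ and $P_1,P_2$ are fixed orthogonal projections of rank at most $q$, then $\|P_1ZP_2\|_{(q)}\lesssim\sqrt{q/n}$. In particular, $\mathbb E(u^TZv)^2\lesssim\|u\|^2\|v\|^2/n$.*

*(c) $\|Z_m\|_{(2N_m)}\lesssim\sqrt{(N_m+L_m)/n}$.*

*Proof.* Given $X_0=z$, the pair $(X_1,X_2)$ has density $p(x|z)p(y|x)/\pi(x)\le4\beta^3$ with respect to $\pi(x)dx\,dy$. By orthonormality,

$$\mathbb E[\langle V,\xi(X_1,X_2)\rangle^2\mid X_0]\le4\beta^3\|V\|_F^2\tag{6}$$

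for every matrix $V$. Let $\Gamma(z)=\mathbb E[\xi(X_1,X_2)\mid X_0=z]$. Then $\|\Gamma(z)\|_F^2\le4\beta^3$. Since $\int\pi e_i=0$, the stationary mean of $\Gamma$ is the restriction $A_\Lambda$ of $A$ to $\Lambda$. Define

$$R=\frac1{n_0}\sum_{t=1}^{n_0}\Gamma(X_{2t-2})-A,\qquad Z=Y-A-R.$$

(a) Boundedness of $\Gamma$ gives $|\mathbb E\langle\Gamma(X_0)-A_\Lambda,\Gamma(X_t)-A_\Lambda\rangle|\lesssim2^{-\lfloor t/\tau\rfloor}$. Sum these covariances and add $\|A-A_\Lambda\|_F^2\le\lambda$.

(b) By (2), $\|\xi\|_F\le\beta/\sqrt\lambda$. For unit vectors $u,v$, the variable $u^TZv$ is thus a sum of martingale differences bounded by $B=2\beta/(n_0\sqrt\lambda)$. By (6), its predictable variance is at most $\sigma^2=4\beta^3/n_0$. Freedman's inequality [Fre75] bounds $\mathbb P(|u^TZv|\ge x)$ by $2\exp(-x^2/(2\sigma^2+2Bx))$. Integrating,

$$\|u^TZv\|_{(q)}\lesssim\sqrt{q/n}+q/(n\sqrt\lambda)\lesssim\sqrt{q/n}.$$

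The norm $\|P_1ZP_2\|$ is at most twice a maximum over two $1/4$-nets, which contain at most $81^q$ pairs. Taking this maximum multiplies the moment bound by at most 81.

(c) Split $J_m$ into $\lceil L_m/N_m\rceil$ groups of at most $N_m$ columns. Then $\|Z_m\|^2$ is at most the sum of the squared norms of the groups. Apply (b) with $q=2N_m$ and the triangle inequality in $L^{N_m}$. ∎

Call $A$ *small* if $\|A\|_{\mathcal H}\le1/(4\beta^2)$. In that case $\frac34\pi\le p_A(\cdot|x)\le\frac54\pi$, so $p_A$ is a transition density with invariant density $\pi$ and $t_{mix}\le1$. Let $\mathbb P_A$ be the law of its trajectory.

**Lemma 3 (Information in one component).** *Let $\|u\|\le1$, $N\ge1$ and $0<\varepsilon\le1$. Suppose that one of the following holds:*

*(i) $v$ is a fixed unit vector and $n\sigma^2\le\varepsilon N$;*

*(ii) $v$ is uniform on the unit sphere of a subspace of finite dimension at least $L/2$, and $n\sigma^2\le\varepsilon\sqrt{NL}$.*

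*If $A_0$ and all possible values of $A_0+\sigma uv^T$ are small, then*

$$\mathrm{KL}\big(\mathbb E_v\mathbb P_{A_0+\sigma uv^T}\,\big\|\,\mathbb P_{A_0}\big)\lesssim\varepsilon N.$$

*Proof.* Let $v'$ be an independent copy of $v$. Let $p_0,p_1,p_2$ correspond to $A_0$, $A_0+\sigma uv^T$ and $A_0+\sigma uv'^T$. With $f=(f_j)$,

$$\int\frac{p_1p_2}{p_0}(y|x)\,dy=1+\phi(x),\qquad\phi(x)=\sigma^2(u^Te(x))^2\,v^TW_xv',$$

where $W_x=\int f(y)f(y)^T/p_0(y|x)\,dy$ has norm at most $4\beta/3$.

The function $p_1p_2/(p_0(1+\phi))$ is a transition density bounded by $(5/3)^3\pi\le5\pi$. Under this transition density, started from $\pi$, successive conditioning gives

$$\int\frac{d\mathbb P_1\,d\mathbb P_2}{d\mathbb P_0}=\mathbb E\prod_{t=0}^{n-1}(1+\phi(X_t))\le\exp\Big(5n\int\pi|\phi|\Big).$$

The measure $(u^Te(x))^2\pi(x)dx$ has mass at most 1. By $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality, the divergence is at most

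$$\sup_x\ \log\mathbb E_{v,v'}\exp\big(5n\sigma^2|v^TW_xv'|\big).$$

This proves case (i).

In case (ii), the uniform law on the sphere satisfies $\mathbb Ee^{z^Tv}\le e^{\|z\|^2/L}$. Put $\omega=n\sigma^2/\sqrt L$. For every $k\ge1$, Hölder's inequality and $e^{|x|}\le e^x+e^{-x}$ bound the last display by $(\log2)/k+Ck\omega^2$. The choice $k=\max(1,1/\omega)$ gives $C(\omega+\omega^2)\lesssim\varepsilon N$. ∎

### A.2 Proof of Theorem 1

*Lower bound.* Fix $\lambda$ with $\Lambda(\lambda)$ nonempty. Either its first $s$ rows or its first $s$ columns form a set $\Sigma$ with $|\Sigma|\ge h_r(\lambda)/2$. Give $A$ independent uniform entries $\pm\sigma$ on $\Sigma$ and zeros elsewhere, with $\sigma^2=\varepsilon_0\min(1/n,\lambda/|\Sigma|)$.

These matrices have rank at most $r$ and $\|A\|_{\mathcal H}^2\le\varepsilon_0$. For small $\varepsilon_0(\beta)$, Lemma 3(i) with $N=1$ and Pinsker's inequality show that flipping one sign changes $\mathbb P_A$ by at most $1/2$ in total variation. Every estimator therefore gets each sign wrong with probability at least $1/4$. By Bessel's inequality, its average risk is at least $|\Sigma|\sigma^2/4\gtrsim\min(\lambda,h_r(\lambda)/n)$. Take the supremum over $\lambda$.

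*Upper bound.* Since $\operatorname{rank}A_m\le r_m$, we have $\|\hat A_m-Y_m\|_F\le\|A_m-Y_m\|_F$. Expanding gives $\|\hat A_m-A_m\|_F^2\le2\langle\hat A_m-A_m,R_m+Z_m\rangle$, and so

$$\|\hat A_m-A_m\|_F\le2\|R_m\|_F+2\sqrt{2r_m}\,\|Z_m\|.$$

By Lemma 2, Lemma 1(a,b) and (4),

$$\mathbb E\|\hat A-A\|_F^2\lesssim\lambda+\frac\tau n+\frac1n\sum_mr_m(N_m+L_m)\lesssim\lambda+\frac\tau n.\qquad∎$$

## B Proofs for Section 3

### B.1 Technical Lemmas

For matrices with the same row set, padded with zero columns to a common width, let

$$d_P(A,B)=\inf_{O\text{ orthogonal}}\|A-BO\|_F.$$

This is the Bures–Wasserstein distance between $AA^T$ and $BB^T$ [BJL19]. In particular, it satisfies the triangle inequality and does not depend on the padding. Since the $e_i$ are centered and orthonormal, $\mathcal L(B^Te,A^Te)=d_P(A,B)^2$.

**Lemma 4 (Procrustes distance).**

*(a) $d_P^2$ is subadditive over column blocks and superadditive over row blocks.*

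*(b) $d_P(A,B)^2\le\|AA^T-BB^T\|_*$.*

*(c) If $\operatorname{rank}A\le r$, truncating $B$ to rank $r$ at most doubles $d_P(A,B)$.*

*Proof.* For (a), use a block-diagonal $O$ for columns, and exchange the infimum with the sum for rows. For (b), replace $A,B$ by $(AA^T)^{1/2},(BB^T)^{1/2}$ and apply the inequality $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$ for $G,G'\succeq0$ [PS70]. For (c), the truncation is at least as close to $B$ as every $AO$. ∎

**Lemma 5 (Fano's inequality modulo rotations).** *Let $1\le t\le N$, and let $U\in\mathbb R^{N\times t}$ have independent entries uniform on $[-N^{-1/2},N^{-1/2}]$. If $I(U;X)\le Nt$, then every estimator $\hat U(X)$, of any width, has $\mathbb E\,d_P(U,\hat U)^2\gtrsim t$.*

*Proof.* Let $0<\kappa<1$. Every rotation of $\mathbb R^t$ is the exponential of a skew matrix of norm at most 4, and the exponential is 1-Lipschitz on skew matrices. Hence $O(t)$ has a $\kappa$-net in operator norm of size at most $2(C/\kappa)^{t(t-1)/2}$.

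Fix $W$, and suppose that the event $\{d_P(U,W)\le\kappa\sqrt t\}$ contains a point $U_0$. Since $\|U_0\|_F\le\sqrt t$, the event is covered by Frobenius balls of radius $3\kappa\sqrt t$ around the matrices $U_0O$, with $O$ in the net. By comparing volumes, each ball has probability at most $(C\kappa)^{Nt}$. As $t\le N$, the event has probability at most $(C\kappa)^{Nt/2}$. For a small absolute $\kappa$, this is at most $e^{-4Nt}$.

We use Fano's inequality in the following form. An event of probability at most $\alpha$ under the product of the marginals of $(U,X)$ has probability at most

$$\frac{I(U;X)+\log2}{\log(1/\alpha)}\tag{7}$$

under their joint law. It gives $\mathbb P(d_P(U,\hat U)\le\kappa\sqrt t)<1/2$. ∎

**Lemma 6 (One block).** *Suppose that $Y$ and $Y'$ are computed from independent stationary segments. For every fixed $F\in\mathcal F_m$,*

$$\mathbb E\,d_P(A_m,\hat B_m)^2\lesssim\|(I-F)^{1/2}A_m\|_F^2+\gamma_m\Big(\|D_mF\|_*+r_m4^{-\sqrt{N_m}}\Big)+\frac{r_mN_m}n+\mathbb E\|R_m\|_F^2.$$

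*Proof.* We drop the index $m$, except in $r_m$, and put $\varrho=r_mN/n+\mathbb E\|R\|_F^2$.

*Step 1: decomposing $\hat G$.* Let $Q$ project onto the row space of $A$, and let $Q^\perp=I-Q$. Put

$$B_1=A+R+ZQ,\quad B_2=A+R'+Z'Q,\quad B=\tfrac12(B_1+B_2),\quad\tilde B=\tfrac12(B_1-B_2).$$

We have $Y=B_1+ZQ^\perp$ and $B_1Q^\perp=RQ^\perp$, and likewise for $Y'$. Therefore $\hat G=BB^T+E$, where

$$E=-\tilde B\tilde B^T+\mathrm{sym}(E_1+E_2),\qquad E_1=RQ^\perp Z'^T+ZQ^\perp R'^T,\qquad E_2=ZQ^\perp Z'^T.$$

Lemma 2(b) gives $\mathbb E\|ZQ\|_F^2\lesssim r_mN/n$. Together with independence, it also gives $\mathbb E\|E_1\|_F^2\lesssim(N/n)\,\mathbb E\|R\|_F^2$. Hence

$$\mathbb E\|B-A\|_F^2+\mathbb E\|\tilde B\|_F^2+\sqrt{r_m}\,\mathbb E\|E_1\|_F\lesssim\varrho.\tag{8}$$

*Step 2: the term $E_2$.* For $0\le k\le\lceil\log_2N\rceil$, put $\nu_k=\min(2^k,N)$ and $q_k=2\sqrt{\nu_kN}$. Set $\nu_{-1}=0$. Let $E^{(k)}$ be the leading $\nu_k\times\nu_k$ submatrix of $E_2$.

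Given $Z$, the first $\nu_k$ rows of $ZQ^\perp$ span a fixed space of dimension at most $\nu_k$. Since $\nu_k\le q_k\le2N$, we can apply Lemma 2(b) to $Z'$ and then Lemma 2(c) to $Z$:

$$\|E^{(k)}\|_{(q_k)}\lesssim\sqrt{\frac{q_k}n}\sqrt{\frac{N+L}n}\lesssim\Big(\frac{\nu_k}N\Big)^{1/4}\frac{\sqrt{N(N+L)}}n.$$

Write $E_2=DT+T'D$. Here $DT$ collects the pieces of $E_2$ on $(\nu_{k-1},\nu_k]\times[\nu_k]$, and $T'D$ collects those on $[\nu_{k-1}]\times(\nu_{k-1},\nu_k]$. Each piece is a submatrix of $E^{(k)}$, so

$$\zeta:=\|T\|+\|T'\|\le2\sum_k(2N/\nu_k)^{1/8}\|E^{(k)}\|.$$

Since $q_k\ge q_0$ and $\sum_k(\nu_k/N)^{1/8}\lesssim1$, a sufficiently large $C_0$ gives $\|\zeta\|_{(q_0)}\le\gamma/2$. Consequently

$$\mathbb E(\zeta-\gamma)_+\le\gamma^{1-q_0}\,\mathbb E\zeta^{q_0}\le\gamma4^{-\sqrt N}.\tag{9}$$

Every $H\in\mathcal F$ has $\|H\|\le1$, $\|H\|_F\le\sqrt{r_m}$ and $\|DH\|_*\le r_m$. Simultaneously for all such $H$, we obtain

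$$\max\{|\operatorname{tr}(HE)|,\ \|HEH\|_*\}\le\gamma\|DH\|_*+\eta,\tag{10}$$

where $\eta=\|\tilde B\|_F^2+\sqrt{r_m}\|E_1\|_F+r_m(\zeta-\gamma)_+$.

*Step 3: using optimality.* Comparing the objective at $\hat F$ and at $F$, and applying (10), gives

$$\|(I-\hat F)^{1/2}B\|_F^2+\gamma\|D\hat F\|_*\le\|(I-F)^{1/2}B\|_F^2+3\gamma\|DF\|_*+2\eta.$$

The first term on the left bounds $\|B-\hat FB\|_F^2$. The positive part of a symmetric matrix is a nearest positive semidefinite matrix in nuclear norm. Thus Lemma 4(b) and (10) give

$$d_P(\hat FB,\hat B)^2\le2\|\hat FE\hat F\|_*\le2\gamma\|D\hat F\|_*+2\eta.$$

The triangle inequality along $A,B,\hat FB,\hat B$ now yields

$$d_P(A,\hat B)^2\lesssim\|B-A\|_F^2+\|(I-F)^{1/2}A\|_F^2+\gamma\|DF\|_*+\eta.$$

Take expectations and use (8) and (9). ∎

**Lemma 7 (Sharing the rank between blocks).** *Under Assumptions 1 and 2, there are $F_m\in\mathcal F_m$ such that*

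$$\sum_m\|(I-F_m)^{1/2}A_m\|_F^2\le4\lambda,\qquad\sum_m\|D_mF_m\|_*\lesssim r.$$

*Proof.* Put $\theta_m=\lambda/\tilde\rho_{j_m}$. Then $\theta_{m+1}\ge2\theta_m$, and $\rho_i<\theta_m$ for $i>N_m$. Let $\Pi_m$ project onto the first $N_m$ coordinates, and write $\|u\|_\rho^2=\sum_iu_i^2/\rho_i$.

Let $\mathcal U$ be the span of the columns $A_{\cdot j}$ with $j\le\ell_1$. It has finite dimension at most $r$. Choose an orthonormal basis $(u_l)$ of $\mathcal U$ that is also orthogonal for $\|\cdot\|_\rho$, and put $\alpha_l=\|u_l\|_\rho^{-2}$. Let $S_m$ project onto the span of those $u_l$ with $\alpha_l\ge\theta_m$. For $u\in\mathcal U$,

$$\|(I-\Pi_m)u\|^2\le\theta_m\|u\|_\rho^2,\qquad\|(I-S_m)u\|^2\le\theta_m\|u\|_\rho^2.\tag{11}$$

Let $P_m$ project onto the span of $\{S_mA_{\cdot j}:j\in J_m\}$, and set $F_m=\Pi_mP_m\Pi_m$. This matrix has rank at most $r_m$ and belongs to $\mathcal F_m$. For $j\in J_m$ we have $P_mA_{\cdot j}=S_mA_{\cdot j}$. By (11), column $j$ contributes

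$$\|(I-P_m)\Pi_mA_{\cdot j}\|^2\le4\theta_m\|A_{\cdot j}\|_\rho^2\le4\lambda\|A_{\cdot j}\|_\rho^2/\tilde\rho_j$$

to the first sum. Assumption 2 gives the first claim.

For the second claim, $P_m=S_mP_m$ implies

$$\|D_mF_m\|_*\le\|D_m\Pi_mS_m\|_*\le\sum_{l:\,\alpha_l\ge\theta_m}\|D_m\Pi_mu_l\|.$$

Fix an index $l$ that occurs here, and let $m_l$ be the last block with $\theta_{m_l}\le\alpha_l$. For $m=m_l-t$, put $m'=m+\lfloor t/2\rfloor$. Splitting $u_l$ at coordinate $N_{m'}$ and using (11),

$$\|D_m\Pi_mu_l\|\le(N_{m'}/N_m)^{1/8}+(\theta_{m'}/\alpha_l)^{1/2}\le2^{-\lfloor t/2\rfloor/8}+2^{-t/4}.$$

The sum over $t\ge0$ is an absolute constant, and there are at most $r$ indices $l$. ∎

### B.2 Proof of Theorem 2

*Lower bound.* Fix $\lambda$ with $\Lambda(\lambda)$ nonempty. This part uses row blocks in place of the column blocks of the algorithms. Let $I_0=\{1\}$ and $I_k=(2^{k-1},2^k]$ for $k\ge1$. Put $N_k=|I_k|$ and $L_k=\ell_{2^k}$. Then $I_k\times[L_k]\subset\Lambda(\lambda)$. There are at most $2N_k$ indices $i$ in $[2^k,2^{k+1})$, and each satisfies

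$$i\le4N_k,\qquad\ell_i\le L_k.\tag{12}$$

We use one prior for each term of $g_r$. Each specifies integers $t_k\le N_k$, weights $w_k$, and matrices $V_k\in\mathbb R^{L_k\times t_k}$ with orthonormal columns. Let $w=\sum_kt_kw_k$.

*First prior.* Take $t_k=\min(r,N_k,L_k)$ and $w_k=N_k$. Let $V_k$ consist of the first $t_k$ coordinate vectors. Since $c_j\ge s$ for $j\le s$, (12) gives

$$\sum_{j\le s}c_j\le2\sum_{j\le s}(c_j-j+1)=2\sum_i\min(r,i,\ell_i)\le16w.$$

*Second prior.* Let $S$ attain the maximum in $g_r(\lambda)$. Take

$$t_k=\big\lceil|S\cap[2^k,2^{k+1})|/2\big\rceil,\qquad w_k=\sqrt{N_kL_k},$$

and let the $V_k$ be independent uniformly distributed orthonormal frames. If $t_k\ge1$, then $2^k\le d$, so $L_k\ge2^k$ and $L_k-t_k+1\ge L_k/2$. Also $\sum t_k\le r$, and (12) gives $\sum_{i\in S}\sqrt{i\ell_i}\le4w$.

One of the two priors has $w\ge g_r(\lambda)/20$. Use that prior, and put

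$$\varepsilon=\varepsilon_0\min(1,n\lambda/w),\qquad\sigma_k^2=\varepsilon w_k/n.$$

Let the rows of $A$ in $I_k$ be $\sigma_kU_kV_k^T$, where the $U_k\in\mathbb R^{N_k\times t_k}$ are distributed as in Lemma 5, independently of everything else.

Under the first prior, $A$ is supported on at most $r$ columns. Under the second, it is a sum of at most $r$ rank-one matrices. In both cases $\operatorname{rank}A\le r$ and

$$\|A\|_{\mathcal H}^2\le\lambda^{-1}\sum_kt_k\sigma_k^2\le\varepsilon_0.$$

The same bound holds if one term $\sigma_kuv^T$ is deleted. For small $\varepsilon_0$, all these matrices are small.

Let $u,v$ be corresponding columns of $U_k,V_k$, and let $\mathcal R$ denote all other columns of all the factors. The vector $u$ is independent of $(\mathcal R,v)$. Given $\mathcal R$, the vector $v$ is either fixed or uniform on the unit sphere of a subspace of dimension at least $L_k/2$. Conditional mutual information is at most the average divergence from any reference law that depends only on $\mathcal R$. Taking this law to be $\mathbb P_{A-\sigma_kuv^T}$, Lemma 3 gives

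$$I(u;X\mid\mathcal R)\lesssim\varepsilon N_k,$$

where $X$ is the trajectory.

In the chain rule for $I(U_k;X)$, the term for $u$ is at most $I(u;X,\mathcal R)=I(u;X\mid\mathcal R)$. Hence $I(U_k;X)\le N_kt_k$ for a sufficiently small $\varepsilon_0(\beta)$.

Given any square-integrable $\hat\Psi$, let $\hat A$ have rows $\int\pi e_i\hat\Psi^T$. Bessel's inequality, Lemma 4(a) and Lemma 5 give

$$\mathbb E\mathcal L\ge\sum_k\mathbb E\,d_P(A_{I_k},\hat A_{I_k})^2\gtrsim\sum_kt_k\sigma_k^2=\varepsilon_0\min(w/n,\lambda).$$

Take the supremum over $\lambda$.

*Upper bound.* The last step of Algorithm 2 ensures $\mathcal L\le9\beta^2$. Since $\|A\|_F\le\beta$, replacing an output of norm greater than $2\beta$ by zero cannot increase the loss. The joint law of the two segments is within total variation $2^{-\lfloor2n_0/\tau\rfloor}\lesssim\tau/n$ of the product law. At an additive cost $C\tau/n$, we may therefore treat them as independent.

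By Lemma 4(a,c),

$$\mathcal L\lesssim\lambda+\sum_md_P(A_m,\hat B_m)^2.$$

Apply Lemma 6 with the matrices $F_m$ of Lemma 7. Both $y_m=\|D_mF_m\|_*$ and $y_m=r_m4^{-\sqrt{N_m}}$ satisfy the hypotheses of Lemma 1(c). For the second choice, this holds because the $N_m$ are distinct and $\sum_NN4^{-\sqrt N}<\infty$. Together with Lemmas 1(a) and 2(a) and (4), this gives

$$\mathbb E\mathcal L\lesssim\lambda+\frac\tau n+\frac{g_r(\lambda/2)}n\lesssim\lambda+\frac\tau n.\qquad∎$$

## C Proof of Theorem 3

(i) We use the deterministic argument of [LR15] and [SDGW19, Lemma 8]. Align $\hat\Psi$ with $\Psi$, and let $z(x)$ and $\hat z(x)$ be the true and fitted centers of $x$. In $L^2(\pi)$, optimality gives $\|\hat z-\hat\Psi\|\le\|z-\hat\Psi\|\le\Delta_2+\sqrt{\mathcal L}$. Hence $\|\hat z-z\|\le2(\Delta_2+\sqrt{\mathcal L})$.

Call $x\in\Omega_k^*$ bad if $\|\hat z(x)-q_k\|$ is at least half the distance from $q_k$ to the nearest other center. By Markov's inequality, the fractions of bad states in the clusters sum to at most $16(\Delta_2+\sqrt{\mathcal L})^2/\Delta_1^2$.

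If this bound is less than 1, every cluster contains a good state. Good states in different clusters have different fitted centers. There are only as many fitted centers as clusters, so all good states are correctly classified. Theorem 2 and Markov's inequality finish the proof.

(ii) Constants here may depend on $\epsilon$ and $\mathcal H$. Choose $\lambda$ with $\min(\lambda,g_1(\lambda)/n)\ge\delta_n(g_1)/2$. There are a cell $(N,L)\in\Lambda(\lambda)$ and a number $w\ge g_1(\lambda)/2$ such that either $L=1$ and $w=N$, or $w=\sqrt{NL}$. In the first case let $v$ be the first coordinate vector. In the second let it be uniform on the unit sphere of $\mathbb R^L$.

Fix a smooth $\varphi$ with compact support in $(0,1)$ such that $\varphi(1-x)=-\varphi(x)$, $|\varphi|\le1$, and $|\varphi|=1$ on $[0,1]$ outside a set of measure $\epsilon^2/3$. With $N'=100N$ and independent uniform signs $\omega_l$, put

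$$u_\omega(x)=\sum_{l=1}^{N'}\omega_l\,\varphi(N'x-l+1),\qquad p(y|x)=1+\sigma u_\omega(x)\,v^Tf(y),$$

where $\sigma^2=\varepsilon_0\min(\lambda,w/n)$.

The function $u_\omega$ is centered and has $L^2$ norm at most 1. If $\mathcal H$ has order $k$, then $\|u_\omega\|_{\mathcal H}^2\lesssim N^{2k}\lesssim1/\rho_N$. The coefficient matrix of $p$ thus has $\|A\|_{\mathcal H}^2\lesssim\sigma^2/\lambda\le\varepsilon_0$. For a suitable $\varepsilon_0$ it is small, and Lemma 3 with $A_0=0$ gives $I(\omega;X)\le N$.

The embedding is $\sigma u_\omega$. The centers $\pm\sigma$ show that $\Delta_2^2\le\epsilon^2\sigma^2/3$. Each level set $\{u_\omega=\pm1\}$ has measure at least $1/3$, so every optimal solution has a center within $\epsilon\sigma$ of each of $\pm\sigma$. Every optimal partition therefore separates these level sets and has $\Delta_1^2\ge\sigma^2/3$. This gives $\Delta_2\le\epsilon\Delta_1$ and $\Delta_1^2\gtrsim\delta_n(g_1)$.

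Encode an estimated partition by $\hat\chi:[0,1]\to\{\pm1\}$, and let $\hat\omega_l$ be the sign of $\int\hat\chi(x)\varphi(N'x-l+1)\,dx$. If $M\le1/8$, then up to a global sign $\hat\chi=u_\omega$ outside a set of measure at most $1/8+1/48<1/6$. A sign $\omega_l$ can be decoded wrongly only if this set covers at least half of the $l$th interval. Hence $\omega$ is within Hamming distance $N'/3$ of $\hat\omega$ or $-\hat\omega$.

For fixed $\hat\omega$, Hoeffding's inequality bounds the probability of this event by $2e^{-N'/18}\le e^{-4N}$. By (7), $\mathbb P(M\le1/8)<1/2$, and so $\mathbb EM\ge1/16$. ∎

## D Proof of Corollary 4

For small $\lambda$ we have $d\asymp\lambda^{-1/(a+b)}$. For $i,j\le d$,

$$c_j\asymp\lambda^{-1/a}j^{-b/a},\qquad\ell_i\asymp\lambda^{-1/b}i^{-a/b},\qquad\sqrt{i\ell_i}\asymp\lambda^{-1/(2b)}i^{(b-a)/(2b)}.$$

Summing gives $h_r\asymp\lambda^{-1/\min(a,b)}$ if $a\ne b$, and $h_r\asymp\lambda^{-1/a}\log(1+s)$ if $a=b$. When $a\le b$, the column sum already has this order, so $g_r\asymp h_r$. When $a>b$,

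$$g_r\asymp\lambda^{-1/a}s^{1-b/a}+\lambda^{-1/(2b)}\begin{cases}s^{(3b-a)/(2b)},&a<3b,\\ \log(1+s),&a=3b,\\ 1,&a>3b.\end{cases}$$

The first term is $O(\lambda^{-2/(a+b)})$, so the second dominates for $a\ge3b$. For $b<a<3b$ and $s=d$, both terms have order $\lambda^{-2/(a+b)}$. Balancing this against $n\lambda$ gives $d\asymp n^{1/(a+b+2)}$, which is the rank beyond which the constraint has no effect. Solving $h_r(\lambda)\asymp n\lambda$ and $g_r(\lambda)\asymp n\lambda$ in each case, and applying Theorems 1 and 2, gives the table. ∎
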